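# Hypothesis Testing for Structure Discovery in Undirected Graphical Models without Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of an undirected graphical model is commonly detected by testing whether an entry of the precision matrix is zero. Without sparsity, existing thresholds either grow with the number of variables $p$ or require at least four moments. We construct a test that needs only a known bound on the standardized $q$-th moments of linear forms, for any $2<q\le4$. The test has level $\delta$ at every sample size $n$. Once $n\gtrsim p\log^2 n\,\log(1/\delta)$, its threshold on the scale of partial correlations is of order $(\log(1/\delta)/n)^{1-2/q}$, whatever the dimension and the condition number. We prove that this order is minimax optimal, that the sample size requirement is optimal up to its logarithmic factors, and that the problem is unsolvable at $q=2$. The statistic expands the inverse covariance in products of observations and truncates each product as a whole. All edges are tested in one pass over the data, with $\mathcal O(np^2\log p)$ operations.

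## 1 Introduction

The zeros of the precision matrix $\Theta=\Sigma^{-1}$ of a random vector define a graph. For Gaussian data this graph records conditional independence (Dempster, 1972), and in general it records non-zero partial correlations. In applications such as finance, the graph may be dense and the data may have no fourth moment. We ask how small a partial correlation can then be detected, and at what computational cost.

Bounliphone and Blaschko (2016, Theorem 6) proposed a threshold for non-Gaussian data that can be computed in time linear in $n$. They treat the sample covariance as a $U$-statistic and pass to its inverse through Weyl's theorem. Their calibration uses the Gaussian limit of the sample covariance, and hence fourth moments, together with a distribution dependent constant $\mu$. Even for standard Gaussian data, the tighter of their thresholds has order $\mu\sqrt{p/n}$ and costs $\mathcal O(np^4)$ operations. Popordanoska et al. (2022) refine the perturbation step and keep the asymptotic calibration.

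Intervals whose length does not grow with $p$ are known under sparsity (Janková and van de Geer, 2015). Without sparsity, Kuchibhotla, Rinaldo and Wasserman (2020) give Berry–Esseen bounds for partial correlations of sub-Gaussian vectors. The closest result to ours is that of Chang and Kuchibhotla (2026), whose higher-order debiased estimator of an entry of $\Theta$ is asymptotically normal under fourth moments when $p\log^2(en)=o(n)$. Estimating a polynomial in $\Sigma$ by products of independent factors, as we also do, is an established device (Agarwal, Bullins and Hazan, 2017; Kong and Valiant, 2018; Koltchinskii and Li, 2026).

With $q<4$ moments, the products $X_iX_j$ can have infinite variance. A single entry of $\Sigma$ can then be estimated at the rate $(\log(1/\delta)/n)^{1-2/q}$, and no faster (Bubeck, Cesa-Bianchi and Lugosi, 2013; Devroye et al., 2016). An entry of $\Theta$ depends on all of $\Sigma$, for which operator norm bounds have order $(p/n)^{1-2/q}$ at best (see Tikhomirov, 2018). Similar dimension dependent rates hold for whole mean and regression vectors (Cherapanamjeri et al., 2022; Tajdini et al., 2026). A one-step correction squares the operator norm error, which suffices only for $p\lesssim\sqrt n$. Higher-order corrections meet a further obstacle: the second-order term alone can be of size $\sqrt p\,n^{-2(1-2/q)}$ (Section 4).

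In this paper, we show that an entry of $\Theta$ can nevertheless be tested at the same rate as an entry of $\Sigma$, for every $2<q\le4$ and in nearly linear dimension. To our knowledge this is new for all $q<4$. We give each observation an integer level and keep a product of observations only if the sum of its levels is small. This is analogous to the hyperbolic truncation that Robins et al. (2008) apply to basis indices in higher-order influence functions. Here the levels must also measure the size of an observation along certain unknown directions, which we learn from independent pilot computations. The truncation bias is controlled by Cauchy's estimate for a generating function of the levels.

## 2 Preliminary definitions

This section states the testing problem (Section 2.1), the moment assumption (Section 2.2), and a preliminary whitening step (Section 2.3).

**Table 1. Notation.**

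| Notation | Description |
|---|---|
| $n\ge3$, $p\ge2$ | Sample size and number of variables |
| $\Sigma$, $\Theta$ | Covariance and precision matrices |
| $\rho_{ij}$ | Absolute partial correlation $\lvert\Theta_{ij}\rvert/\sqrt{\Theta_{ii}\Theta_{jj}}$ |
| $r$, $a$, $\gamma$ | The exponents $q/2$, $1-2/q$ and $2-q/2$ |
| $\lVert\cdot\rVert$ | Euclidean norm or operator norm |
| $\preceq$ | Positive semidefinite order |

### 2.1 Testing edges in undirected graphical models

We observe $n$ independent copies of $X\in\mathbb R^p$, whose mean and positive definite covariance are unknown. The edge set is $\mathcal E=\{(i,j):i<j,\ \Theta_{ij}\ne0\}$, and we test

$$H_0(i,j):\Theta_{ij}=0\qquad\text{against}\qquad H_1(i,j):\Theta_{ij}\ne0 .$$

### 2.2 The moment assumption

**Definition 1** (Moment class). For $2\le q\le4$ and $\kappa\ge1$, the class $\mathcal P(q,\kappa)$ consists of the laws with positive definite covariance such that

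$$\big\|\langle X-\mathbb EX,v\rangle^2\big\|_{L_r}\le\kappa\,v^T\Sigma v\qquad\text{for all }v\in\mathbb R^p .$$

Every law with a finite $q$-th moment and invertible covariance lies in such a class. Unless stated otherwise, $q>2$. We put $\bar\kappa=5\kappa/2$ and $K=\bar\kappa^{\,r}$.

Suppose that a random vector $Z$ satisfies $\|\langle Z,v\rangle^2\|_{L_r}\le\bar\kappa\|v\|^2$ for all $v$. Then, for every $Q\succeq0$ of trace one,

$$\|Z^TQZ\|_{L_r}\le\bar\kappa,\qquad \mathbb E\big[(Z^TQZ)^{r-1}ZZ^T\big]\preceq KI. \tag{2.1}$$

The first bound is Minkowski's inequality in an eigenbasis of $Q$. The second follows from Hölder's inequality with exponents $1/a$ and $r$.

### 2.3 The U-statistic kernel and preliminary whitening

We pair the observations and form the independent *differences* $Y=(X-X')/\sqrt2$. The matrix $YY^T$ is the usual $U$-statistic kernel for the covariance. We have $\mathbb EYY^T=\Sigma$ and $\|\langle Y,v\rangle^2\|_{L_r}\le2\kappa\,v^T\Sigma v$.

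The differences will be divided into groups of size $3m$. For $m\ge2$, set

$$G=\lceil2/a\rceil,\qquad L=\lceil\log_4m\rceil,\qquad m_0=\lfloor m/(GL^2)\rfloor ,$$

so that $4\le G\le 5/(2a)$. We say that the groups are large enough if

$$m\ge2\quad\text{and}\quad m_0\ge(100\,G\bar\kappa)^{1/a}\,p. \tag{2.2}$$

**Lemma 1** (Whitening). *Under (2.2), one can compute from at most $m$ differences, in $\mathcal O(mp^2)$ operations, a positive definite matrix $S$ such that, with probability at least $7/8$,*

$$\tfrac45\Sigma\preceq S\preceq\tfrac43\Sigma. \tag{2.3}$$

*Proof.* See Appendix A. ∎

## 3 Structure Discovery without Fourth Moments

We first estimate a bilinear form of the precision matrix from one group. We then combine the groups into a test and prove that its threshold has the optimal order.

### 3.1 Discovery based on truncated products

Throughout this subsection we assume (2.2) and condition on a matrix $S$ satisfying (2.3). For a fresh difference $Y$, let $Z=S^{-1/2}Y$ and $\Gamma=\mathbb EZZ^T$. Then $\|I-\Gamma\|\le1/4$, and $Z$ satisfies (2.1). Our target is $\Gamma^{-1}v=\sum_{h\ge0}(I-\Gamma)^hv$ for a given vector $v$.

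Set

$$T=\bar\kappa m^{1/r},\qquad M=\min\{T,m_0/p\},\qquad J=\lfloor\gamma\log_2(T/M)\rfloor,\qquad\varepsilon=KM^{1-r}.$$

These quantities satisfy

$$KT^{1-r}=\frac Tm=\bar\kappa m^{-a},\qquad KM^\gamma=M\varepsilon,\qquad pM\le m_0,\qquad\varepsilon\le\frac1{100G}. \tag{3.1}$$

For the last bound, note that $\varepsilon$ is the larger of $\bar\kappa m^{-a}$ and $(\bar\kappa(p/m_0)^a)^r$, and apply (2.2).

**Definition 2** (Gauge and level). A *gauge* is a matrix $Q\succeq I/(2p)$ of trace one. The *level* of $x\in\mathbb R^p$ is

$$\ell_Q(x)=\big\lfloor\gamma\log_2\max\{1,\ x^TQx/M\}\big\rfloor .$$

We record levels as powers of a variable $\zeta$, and write

$$A_Q(\zeta)=I-\mathbb E\big[\zeta^{\ell_Q(Z)}ZZ^T\big]=\sum_{k\ge0}A_{Q,k}\,\zeta^k .$$

For $x\ne0$ we have $2^{-\ell_Q(x)}\le2(M/x^TQx)^\gamma$. Since $1-\gamma=r-1$ and $x^TQx\ge\|x\|^2/(2p)$, it follows that

$$2^{-\ell_Q(x)}\,x^TQx\le2M^\gamma(x^TQx)^{r-1},\qquad 2^{-\ell_Q(x)}\frac{\|x\|^2}p\le4M^\gamma\Big(\frac{\|x\|^2}p\Big)^{r-1}. \tag{3.2}$$

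**Lemma 2** (Bounds valid for every gauge).

1. $\sum_{k\ge0}2^{-k/2}\|A_{Q,k}\|\le1/3$.
2. $\mathbb E[2^{-\ell_Q(Z)}\|Z\|^2ZZ^T]\preceq4\varepsilon m_0I$.
3. *If $q<4$ and $R=2^{(r-1)/\gamma}$, then $A_Q$ is analytic on the complex disc $|\zeta|<R$, where it satisfies $\|A_Q(\zeta)-(I-\Gamma)\|\le2\varepsilon$.*

*Proof.* Write $\ell=\ell_Q(Z)$. If $\ell\ge1$, then $Z^TQZ\ge M$, so (2.1) gives $\mathbb E[\mathbf 1_{\ell\ge1}ZZ^T]\preceq\varepsilon I$. Hence $\|A_{Q,0}\|\le1/4+\varepsilon$, and $\|A_{Q,k}\|\le\varepsilon$ for $k\ge1$. The sum in part 1 is thus at most $1/4+4\varepsilon\le1/3$.

By (3.2), and by (2.1) applied to $I/p$, the matrix in part 2 is at most $4pM^\gamma KI$. Now use (3.1).

If $\ell\ge1$, then $R^\ell\le(Z^TQZ/M)^{r-1}$. Therefore $\mathbb E[\mathbf 1_{\ell\ge1}R^\ell ZZ^T]\preceq\varepsilon I$, which gives $\|A_{Q,k}\|\le\varepsilon R^{-k}$ for $k\ge1$ and proves analyticity. Finally,

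$$A_Q(\zeta)-(I-\Gamma)=\mathbb E[(1-\zeta^\ell)ZZ^T],\qquad |1-\zeta^\ell|\le2R^\ell\mathbf 1_{\ell\ge1}.$$

Testing against two complex unit vectors and applying Cauchy–Schwarz gives part 3. ∎

Let $\Pi$ delete all powers of $\zeta$ above $J$. For a polynomial $f=\sum_{k\le J}f_k\zeta^k$ with coefficients in $\mathbb R^p$, define

$$H(f)=\sum_{k\le J}2^{-k}f_kf_k^T .$$

The maps $f\mapsto(x^TH(f)x)^{1/2}$ and $f\mapsto(\operatorname{Tr}H(f))^{1/2}$ are seminorms, and

$$H(\Pi[\zeta^kf])\preceq2^{-k}H(f). \tag{3.3}$$

**Definition 3** (Chain). Fix gauges $Q_1,Q_2,\dots$, and take independent batches $\mathcal B_1,\mathcal B_2,\dots$ of copies of $Z$, of sizes $b_h\ge m_0$. The *chain* started at $v$ is

$$w_0=v,\qquad w_h=\Pi\Big[w_{h-1}-\frac1{b_h}\sum_{Z\in\mathcal B_h}\zeta^{\ell_{Q_h}(Z)}ZZ^Tw_{h-1}\Big].$$

Its mean and its noise level are

$$s_h=\Pi[A_{Q_h}\cdots A_{Q_1}v],\qquad\nu_h=\|\mathbb EH(w_h-s_h)\| .$$

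Thus $w_h(1)$ is the usual unbiased product estimate of $(I-\Gamma)^hv$, with every term of total level above $J$ removed. The chain is square integrable. Indeed, for $q<4$ the vectors of level at most $J$ form a bounded set, and for $q=4$ fourth moments exist.

The noise created at one step is governed by

$$V(Q,s)=\big\|\mathbb E_Z\big[2^{-\ell_Q(Z)}\,(Z^TH(s)Z)\,ZZ^T\big]\big\| .$$

**Lemma 3** (One step of a chain). *For fixed gauges,*

$$\operatorname{Tr}H(s_h)\le\tfrac19\operatorname{Tr}H(s_{h-1}),\qquad \nu_h\le\big(\tfrac19+4\varepsilon\big)\nu_{h-1}+\frac{V(Q_h,s_{h-1})}{b_h}.$$

*Proof.* Write $A_k=A_{Q_h,k}$, $\ell=\ell_{Q_h}(Z)$ and $\xi_h=w_h-s_h$. We have $s_h=\sum_k\Pi[\zeta^kA_ks_{h-1}]$. The first bound follows from the triangle inequality, (3.3) and Lemma 2(1).

Next, $\xi_h=\xi'-\eta$, where $\xi'=\sum_k\Pi[\zeta^kA_k\xi_{h-1}]$. Given $w_{h-1}$, the term $\eta$ is an average of $b_h$ independent centred copies of $\Pi[\zeta^\ell ZZ^Tw_{h-1}]$. Hence $\mathbb EH(\xi_h)=\mathbb EH(\xi')+\mathbb EH(\eta)$.

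Let $x$ be a unit vector. Minkowski's inequality, (3.3) and Lemma 2(1) give

$$\big(\mathbb E\,x^TH(\xi')x\big)^{1/2}\le\sum_k2^{-k/2}\|A_kx\|\sqrt{\nu_{h-1}}\le\tfrac13\sqrt{\nu_{h-1}} .$$

Moreover, $Z$ is independent of $w_{h-1}$, and $\mathbb EH(w_{h-1})\preceq H(s_{h-1})+\nu_{h-1}I$. By (3.3) and Lemma 2(2),

$$\mathbb E\,x^TH(\eta)x\le\frac1{b_h}\mathbb E\big[2^{-\ell}\langle x,Z\rangle^2\,Z^TH(w_{h-1})Z\big]\le\frac{V(Q_h,s_{h-1})+4\varepsilon m_0\nu_{h-1}}{b_h}.$$

Since $b_h\ge m_0$, the second bound follows. ∎

For the gauge $I/p$, the quantity $V(Q,s)$ may grow with $p$, because an observation of ordinary length can be very large along $s$. The gauge must therefore take account of the unknown $s$. The next lemma shows that $G$ noisy copies of $s$ are enough for this.

**Lemma 4** (Learning a gauge). *Let $w^1,\dots,w^G$ be i.i.d. random polynomials of degree at most $J$, with mean $s$ and $\|\mathbb EH(w^1-s)\|\le\nu$. Put*

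$$W=\sum_{g=1}^GH(w^g),\qquad Q=\frac12\Big(\frac Ip+\frac W{\operatorname{Tr}W}\Big), \tag{3.4}$$

*with $Q=I/p$ if $W=0$. Then $Q$ is a gauge, and*

$$\mathbb E\,V(Q,s)\le12\,GM\varepsilon\,\big(\operatorname{Tr}H(s)+p\nu\big).$$

*Proof.* The first claim is immediate. Let $U(0)=0$ and

$$U(x)=\frac p{\|x\|^2}\min_g\,x^TH(w^g-s)x .$$

For fixed $x$, Markov's inequality and independence give $\mathbb P(U(x)>tp\nu)\le t^{-G}$. Since $aG\ge2$,

$$\mathbb E\,U(x)^{1/a}\le(p\nu)^{1/a}\Big(1+\int_1^\infty t^{-aG}\,dt\Big)\le2(p\nu)^{1/a}. \tag{3.5}$$

Apply the triangle inequality to $s=w^g-(w^g-s)$ with the minimizing index $g$. As $W\preceq2(\operatorname{Tr}W)Q$, we obtain

$$x^TH(s)x\le4(\operatorname{Tr}W)\,x^TQx+2U(x)\|x\|^2/p .$$

By (3.2), it follows that

$$2^{-\ell_Q(x)}x^TH(s)x\le8M^\gamma\Big\{(\operatorname{Tr}W)(x^TQx)^{r-1}+U(x)\big(\|x\|^2/p\big)^{r-1}\Big\}.$$

Set $x=Z$, multiply by $\langle y,Z\rangle^2$ for a unit vector $y$, and integrate over $Z$. Using (2.1) on the first term and Hölder's inequality on the second gives a bound that is uniform in $y$:

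$$V(Q,s)\le8M^\gamma\Big\{K\operatorname{Tr}W+\bar\kappa\,\Big(\mathbb E_Z\big[U(Z)^{1/a}(\|Z\|^2/p)^r\big]\Big)^a\Big\}.$$

We now average over the $w^g$. We have $\mathbb E\operatorname{Tr}W\le G(\operatorname{Tr}H(s)+p\nu)$. By Jensen's inequality, Fubini's theorem, (3.5) and (2.1), the second term in braces has mean at most $2\bar\kappa K^ap\nu=2Kp\nu$. The result follows from $KM^\gamma=M\varepsilon$ and $8(G+2)\le12G$. ∎

**Definition 4** (The estimator $\hat w(v)$). All chains below start at $v$, and every batch is fresh.

- *Pilot chains.* For $h=1,\dots,L$ in turn, run $G$ chains of length $h-1$, with gauges $Q_1,\dots,Q_{h-1}$ and batches of size $m_0$. Define $Q_h$ by applying (3.4) to their endpoints.
- *Main chain.* Run one chain with gauges $Q_1,\dots,Q_L$ and batch sizes $b_h=m_0+\lfloor2^{-h}m\rfloor$. Return $\hat w(v)=\sum_{h=0}^Lw_h(1)$.

This uses at most $GL^2m_0/2+Lm_0+m\le2m$ differences.

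**Theorem 1** (Error in a fixed direction). *For all $u,v\in\mathbb R^p$,*

$$\big\|\langle u,\hat w(v)-\Gamma^{-1}v\rangle\big\|_{L_2}\le\frac{53}a\,\bar\kappa\,m^{-a}\,\|u\|\,\|v\| .$$

*Proof.* Rescaling $v$ does not change the gauges, so we may take $\|u\|=\|v\|=1$. Let $s_h$ and $\nu_h$ be the mean and noise level of the main chain, conditionally on the gauges. Let $\tilde\nu_h$ be the noise level of a fresh chain with the same gauges and with batches of size $m_0$. All three are functions of $Q_1,\dots,Q_h$. Put

$$V_h=V(Q_h,s_{h-1}),\qquad y_h=\mathbb E\big[\operatorname{Tr}H(s_h)+p\tilde\nu_h\big],$$

so that $y_0=1$.

*The pilot chains.* Given $Q_1,\dots,Q_{h-1}$, the endpoints that define $Q_h$ are i.i.d. with mean $s_{h-1}$ and noise level $\tilde\nu_{h-1}$. Lemma 4 therefore gives $\mathbb EV_h\le12GM\varepsilon\,y_{h-1}$. Lemma 3 holds for every value of the gauges, so by (3.1),

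$$y_h\le\big(\tfrac19+4\varepsilon\big)y_{h-1}+\frac p{m_0}\mathbb EV_h\le\big(\tfrac19+13G\varepsilon\big)y_{h-1}\le\tfrac14y_{h-1}.$$

Consequently $\mathbb EV_h\le48\,GM\varepsilon\,4^{-h}$.

*The variance.* Since $b_h\ge2^{-h}m$, Lemma 3 gives

$$\mathbb E\nu_h\le\tfrac14\mathbb E\nu_{h-1}+48\,GM\varepsilon\,2^{-h}/m .$$

By induction from $\nu_0=0$, we get $\mathbb E\nu_h\le96\,GM\varepsilon\,2^{-h}/m$.

For any polynomial $f$ of degree at most $J$, Cauchy–Schwarz gives $\langle u,f(1)\rangle^2\le2^{J+1}u^TH(f)u$. Also, $2^JM\varepsilon\le KT^\gamma=T^2/m$. Hence

$$\Big\|\sum_{h=0}^L\langle u,w_h(1)-s_h(1)\rangle\Big\|_{L_2}\le\sqrt{192\,G}\;\frac Tm\sum_{h\ge1}2^{-h/2}\le34\sqrt G\,\frac Tm. \tag{3.6}$$

*The bias.* Fix the gauges and let

$$\phi(\zeta)=\sum_{h=0}^Lu^TA_{Q_h}(\zeta)\cdots A_{Q_1}(\zeta)v=\sum_{k\ge0}\phi_k\zeta^k .$$

Then $\sum_h\langle u,s_h(1)\rangle=\sum_{k\le J}\phi_k$. Since $A_Q(1)=I-\Gamma$ for every gauge,

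$$|\phi(1)-u^T\Gamma^{-1}v|\le\sum_{h>L}4^{-h}\le\frac1m\le\frac Tm. \tag{3.7}$$

If $q=4$, all levels vanish and $\phi$ is constant, so there is no further bias. Suppose that $q<4$. On $|\zeta|<R$, each factor $A_{Q_h}(\zeta)$ is within $2\varepsilon$ of $I-\Gamma$, and so has norm at most $1/3$. Telescoping the products gives

$$|\phi(\zeta)-\phi(1)|\le2\varepsilon\sum_{h\ge1}h\,3^{1-h}\le5\varepsilon .$$

Cauchy's estimate now yields $|\phi_k|\le5\varepsilon R^{-k}$ for $k\ge1$. We have $R^{J+1}\ge(T/M)^{r-1}$. Moreover $R\ge2^a$, so $1-1/R\ge a/2$. Therefore

$$\sum_{k>J}|\phi_k|\le\frac{10}a\,\varepsilon\,(T/M)^{1-r}=\frac{10}a\,\frac Tm. \tag{3.8}$$

Add (3.6), (3.7) and (3.8), and use $34\sqrt G+1+10/a\le53/a$. ∎

### 3.2 Hypothesis test using truncated products

Let $0<\delta\le1/2$. Let $B$ be the least odd integer with $B\ge8\log(1/\delta)$, and put $m=\lfloor n/(6B)\rfloor$. If (2.2) fails, set $\hat\Theta_{ij}=0$ and $t_{ij}=\infty$.

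Otherwise, form $B$ disjoint groups of $3m$ differences. In each group, compute $S$ from the first $m$ differences, run Definition 4 on the others, and put

$$F_{ij}=\big\langle S^{-1/2}e_i,\ \hat w(S^{-1/2}e_j)\big\rangle,\qquad d_{ij}=\sqrt{(S^{-1})_{ii}(S^{-1})_{jj}}. \tag{3.9}$$

The statistic and the threshold are defined by medians over the groups:

$$\hat\Theta_{ij}=\operatorname{med}F_{ij},\qquad t_{ij}=\frac{700\,\kappa}{a\,m^a}\operatorname{med}d_{ij}. \tag{3.10}$$

We reject $H_0(i,j)$ when $|\hat\Theta_{ij}|>t_{ij}$.

**Theorem 2** (Dimension-free threshold). *Let $2<q\le4$ and $a=1-2/q$. The following hold for every law in $\mathcal P(q,\kappa)$ and every pair $(i,j)$.*

1. *For every $n$, we have $\mathbb P(|\hat\Theta_{ij}-\Theta_{ij}|>t_{ij})\le\delta$. In particular, the test has level $\delta$.*

2. *There are absolute constants $c,C>0$ such that, if*
$$\kappa\Big(\frac{p\,\log^2n\,\log(1/\delta)}n\Big)^{a}\le c\,a, \tag{3.11}$$
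*then with probability at least $1-\delta$,*
$$|\hat\Theta_{ij}-\Theta_{ij}|\le t_{ij}\le\frac{C\kappa}a\Big(\frac{\log(1/\delta)}n\Big)^{a}\sqrt{\Theta_{ii}\Theta_{jj}} .$$

3. *For fixed $q$ and $\kappa$, all statistics and thresholds can be computed in one pass with $\mathcal O(np^2\log p)$ operations.*

*Proof.* Part 1 is trivial when (2.2) fails, so assume (2.2). Write $\theta=\sqrt{\Theta_{ii}\Theta_{jj}}$ and $\lambda=\kappa a^{-1}m^{-a}$. Call a group *good* if

$$\tfrac34\theta\le d_{ij}\le\tfrac54\theta\qquad\text{and}\qquad|F_{ij}-\Theta_{ij}|\le500\,\lambda\theta .$$

The first condition follows from (2.3). We have $\Theta=S^{-1/2}\Gamma^{-1}S^{-1/2}$ and $3\cdot53\cdot\frac52\cdot\frac54<500$. Thus, given any $S$ satisfying (2.3), Theorem 1 and Markov's inequality for the squared error show that the second condition has probability at least $8/9$.

The groups are therefore good independently, each with probability at least $7/9>3/4$. By Hoeffding's inequality, a strict majority of them is good with probability at least $1-e^{-B/8}\ge1-\delta$. On that event,

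$$|\hat\Theta_{ij}-\Theta_{ij}|\le500\,\lambda\theta\le t_{ij}\le875\,\lambda\theta. \tag{3.12}$$

This proves part 1.

For part 2, take $c=2\cdot10^{-5}$ and let $\Delta=p\log^2n\,\log(1/\delta)/n$. Condition (3.11) implies $\Delta\le ca$. Since $B\le11\log(1/\delta)$ and $L\le2\log n$, we obtain $m\ge2$ and

$$m\ge\frac n{132\log(1/\delta)},\qquad m_0\ge\frac m{2GL^2}\ge\frac{a\,p}{2640\,\Delta}.$$

Using $a\le1/2$ and $a^{-a}\le3/2$, we find

$$100\,G\bar\kappa\,(p/m_0)^a\le625\,c\,(2640/a)^a\le1 .$$

So (2.2) holds, and (3.12) gives part 2 with $C=875\sqrt{132}$.

For part 3, there is nothing to compute unless (2.2) holds. In that case

$$T/M\le\max\{1,\ 2GL^2\bar\kappa m^{-a}p\}=\mathcal O(p),$$

so $J+1=\mathcal O(\log p)$. A gauge is stored as a multiple of $I$ plus at most $G(J+1)$ matrices of rank one. Finding the level of a vector and adding it to a chain thus takes $\mathcal O(p\log p)$ operations. Each difference is whitened once, and it enters at most one chain for each of the $p$ columns. Batches are used in order and are never revisited. Together with Lemma 1, this gives the stated cost. ∎

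**Corollary 1** (Power and recovery of the graph). *Under (3.11), the test rejects with probability at least $1-\delta$ whenever*

$$\rho_{ij}>\frac{2C\kappa}a\Big(\frac{\log(1/\delta)}n\Big)^a .$$

*If all tests are run at level $\delta/p^2$, the probability of any false edge is at most $\delta$. If moreover (3.11) holds at that level, and every edge has $\rho_{ij}>2C\kappa a^{-1}(\log(p^2/\delta)/n)^a$, then $\mathcal E$ is recovered exactly with probability at least $1-\delta$.*

*Proof.* On the event of Theorem 2(2), we have $|\hat\Theta_{ij}|\ge|\Theta_{ij}|-t_{ij}>t_{ij}$. The other claims follow by a union bound. ∎

> **Algorithm 1. Edge tests under $q>2$ moments.**
>
> **Require:** the sample, the level $\delta$, and the moment parameters $q,\kappa$.
>
> 1. Compute $B$ and $m$. If (2.2) fails, return $t_{ij}=\infty$ for all $(i,j)$.
> 2. Form $B$ groups of $3m$ differences.
> 3. In each group, compute $S$ by (A.1).
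> 4. In each group, run Definition 4 from $v=S^{-1/2}e_j$ for every $j$, using the same batches for all $j$. Form (3.9).
> 5. Return (3.10), and declare an edge when $|\hat\Theta_{ij}|>t_{ij}$.

We next show that both rates in Corollary 1 are optimal, including their dependence on $\kappa$. The first two parts below adapt the rare-event argument for scalar means of Devroye et al. (2016).

**Theorem 3** (Lower bounds). *Let $2\le q\le4$, $\kappa\ge4$ and $0<\delta\le1/4$. There is an absolute constant $c'>0$ for which the following hold. All laws and levels refer to $\mathcal P(q,\kappa)$.*

1. *Every test of $H_0(1,2)$ of level $\delta$ has power below $1-\delta$ at some law with $\rho_{12}\ge c'\min\{1,\kappa(\log(1/\delta)/n)^a\}$.*
2. *Every estimator of $\mathcal E$ errs with probability above $\delta$ at some law whose edges all have $\rho_{ij}\ge c'\min\{1,\kappa(\log(p/\delta)/n)^a\}$.*
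3. *If $q>2$ and $\kappa(p/n)^a\ge6$, every test of $H_0(1,2)$ of level $\delta$ has power below $2/3$ at some law with $\rho_{12}=1/2$.*

*Proof.* Let $d=\lfloor p/2\rfloor$. Given $\omega\in(0,1)$, define $\alpha$ by $(1-\alpha)^n=\omega$, and put $\lambda=\kappa\alpha^{-1/r}/8$. For $\mathcal K\subseteq\{1,\dots,d\}$, let $P_{\mathcal K}$ be the law of

$$X=N+\sqrt\lambda\sum_{k\in\mathcal K}\beta_kg_k\,(e_{2k-1}+e_{2k}).$$

Here $N\sim\mathcal N(0,I)$, $g_k\sim\mathcal N(0,1)$ and $\beta_k\sim\mathrm{Bernoulli}(\alpha)$ are all independent. Given the $\beta_k$, the vector $X$ is Gaussian. Minkowski's inequality for the conditional variance gives

$$\|\langle X,v\rangle^2\|_{L_r}\le\sqrt3\,(1+2\lambda\alpha^{1/r})\|v\|^2\le\kappa\|v\|^2\le\kappa\,v^T\Sigma v .$$

Thus $P_{\mathcal K}\in\mathcal P(q,\kappa)$. The covariance is block diagonal, and the edges are the pairs $(2k-1,2k)$ with $k\in\mathcal K$. Since $\alpha\ge\frac12\min\{1,\log(1/\omega)/n\}$, each edge has partial correlation

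$$\frac{\lambda\alpha}{1+\lambda\alpha}\ge\frac1{32}\min\Big\{1,\ \kappa\Big(\frac{\log(1/\omega)}n\Big)^a\Big\}.$$

With probability $\omega$, the variable $\beta_k$ vanishes in all $n$ observations. Hence, as measures,

$$P_{\mathcal K}^{\otimes n}\ge\omega\,P_{\mathcal K\setminus\{k\}}^{\otimes n}. \tag{3.13}$$

For part 1, take $\omega=2\delta$ and $\mathcal K=\{1\}$. By (3.13), the test accepts under $P_{\{1\}}$ with probability at least $2\delta(1-\delta)>\delta$. Also, $\log(1/\omega)\ge\frac12\log(1/\delta)$.

For part 2, take $\omega=2\delta/d$, so that $\log(1/\omega)\ge\frac14\log(p/\delta)$. Suppose that an estimator errs with probability at most $\delta$ under every $P_{\mathcal K}$. Under $P_{\{1,\dots,d\}}$, inequality (3.13) shows that it returns each of the $d$ graphs with one edge deleted with probability at least $\omega(1-\delta)$. Its error probability is then at least $2\delta(1-\delta)>\delta$, a contradiction.

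For part 3, let $X=\beta N$, where $N$ is a nondegenerate centred Gaussian vector and $\beta$ is an independent Bernoulli variable with mean $\alpha=(2/\kappa)^{1/a}$. This law is in the class because $\sqrt3\,\alpha^{-a}\le\kappa$. The hypothesis gives $n\alpha\le p/9$. By Markov's inequality, at most $p-2$ observations are non-zero with probability at least $3/4$.

Take the last $p-2$ coordinates $N''$ of $N$ to be standard Gaussian. Take the first two to be $\Psi N''+e$, with $e\sim\mathcal N(0,\Omega)$ independent of $N''$. For every $\Psi$, the value $\rho_{12}$ is the absolute correlation of $\Omega$. We compare two matrices $\Omega$, with correlations $0$ and $1/2$, and give $\Psi$ independent $\mathcal N(0,\sigma^2)$ entries.

Condition on the Bernoulli variables and on the vectors $N''$, whose joint law does not depend on $\Omega$. Suppose that $k\le p-2$ observations are non-zero, and let $D$ have their vectors $N''$ as rows. The first two coordinates of these observations are jointly centred Gaussian, with covariance

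$$\sigma^2I_2\otimes DD^T+\Omega\otimes I_k .$$

The matrix $DD^T$ is almost surely invertible. So the two conditional laws merge in total variation as $\sigma\to\infty$. By dominated convergence, the power averaged over $\Psi$ is at most $\delta+1/4+o(1)$, which is eventually below $2/3$. ∎

**Remark 1.** Some assumption beyond the existence of $\Sigma$ is unavoidable, as in Bahadur and Savage (1956). At $q=2$ and $\kappa\geq 4$, the law $P_{\{1\}}$ has $\rho_{12}\ge1/3$ for every $\omega$. Letting $\omega\to1$ in (3.13) shows that no test of level $\delta$ has power uniformly above $\delta$ against such alternatives, at any sample size. The same holds for $q>2$ if $\kappa$ is unrestricted, as one sees by taking $\kappa=4\alpha^{-a}$.

## 4 Analytic Examples

**Gaussian data.** Let $X\sim\mathcal N(0,I)$ and fix $\delta$. The covariance matrix of the entries of the sample covariance has largest eigenvalue of order $1/n$ and trace of order $p^2/n$. For large $n$, this gives the following comparison. At $q=4$ we have $J=0$, so the logarithm in our cost disappears.

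| Test | Order of threshold | Operations |
|---|---|---|
| Bounliphone–Blaschko, eigenvalue bound | $\mu\sqrt{p/n}$ | $\mathcal O(np^4)$ |
| Bounliphone–Blaschko, trace bound | $\mu\sqrt{p^3/n}$ | $\mathcal O(np^2)$ |
| Theorem 2 with $q=4$ | $1/\sqrt n$ | $\mathcal O(np^2)$ |

**Student data.** A multivariate Student vector with three degrees of freedom has infinite fourth moments. It is therefore not covered by the Gaussian limits discussed in Section 1. For each $2<q<3$, it belongs to $\mathcal P(q,\kappa)$ with $\kappa$ depending only on $q$, so Theorem 2 applies for every scatter matrix.

**Untruncated expansions.** Let $X=\sqrt\Lambda\,N$, where $N\sim\mathcal N(0,I)$. The independent scalar $\Lambda$ equals $n^{1/r}$ with probability $1/n$, and equals $1$ otherwise. This law lies in $\mathcal P(q,4)$, and $\Sigma$ is a multiple of $I$ between $I$ and $2I$. Let $D$ and $D'$ be the errors of two independent averages of $n$ copies of $XX^T$. Up to a bounded factor, $(DD')_{12}$ is the second-order term of a split-sample expansion of $\Theta_{12}$ about the true $\Sigma$.

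Condition on all values of $\Lambda$ and on the first two coordinates of all observations. Then $(DD')_{12}$ is a constant plus $\sigma\sigma'\sum_{k=3}^pg_kg_k'$, where the $g_k,g_k'$ are independent standard Gaussians and

$$\sigma^2=n^{-2}\sum_l\Lambda_l^2N_{l1}^2,\qquad\sigma'^2=n^{-2}\sum_l\Lambda_l'^2N_{l2}'^2 .$$

With probability bounded away from zero, both $\sigma$ and $\sigma'$ are at least $n^{-a}$. By symmetry of the Gaussian sum, $|(DD')_{12}|\gtrsim\sqrt{p-2}\;n^{-2a}$ with probability bounded away from zero.

This exceeds the optimal rate $n^{-a}$ once $p\gg n^{2-4/q}$. That range includes dimensions $p\ll n$ exactly when $q<4$. For example, at $q=5/2$ and $p=n^{9/10}$, the term is at least of order $n^{1/20}$, whereas the threshold of Theorem 2 has order $n^{-1/5}$.

## 5 Discussion

For fixed $q$, $\kappa\geq4$ and $\delta\le1/4$, Corollary 1 and Theorem 3 determine the smallest detectable partial correlation up to a constant, throughout the range (3.11). That range is $n\gtrsim\kappa^{1/a}p\log^2n\,\log(1/\delta)$, while $n\gtrsim\kappa^{1/a}p$ is necessary. We do not know whether the logarithmic gap between these two conditions can be closed.

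The test needs $q$ and an upper bound on $\kappa$, and Remark 1 shows that some input of this kind is necessary. Our numerical constants are large and have not been optimized, so the comparisons above concern orders of magnitude. At $q=4$, the rate $n^{-1/2}$ in nearly linear dimension is already known from Chang and Kuchibhotla (2026), who also obtain a Gaussian limit. The new rates are those for $2<q<4$.

## 6 Conclusion

We have given an edge test that is valid at every sample size and runs in time linear in $n$. It assumes no sparsity, no bound on the condition number, and only $q>2$ moments. In nearly linear dimension, its threshold has the minimax order $(\log(1/\delta)/n)^{1-2/q}$. Adjusting for the other $p-2$ variables therefore costs nothing in the rate, even when the sample covariance has infinite variance.

## Appendix A. Derivation of the whitening matrix

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in its usual simplified form. Let $D$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\Lambda$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb ED$. Then, for $0\le t\le1$,

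$$\mathbb P\big(\lambda_{\min}(D)\le(1-t)\mu_-\big)\le pe^{-t^2\mu_-/(2\Lambda)},\qquad \mathbb P\big(\lambda_{\max}(D)\ge(1+t)\mu_+\big)\le pe^{-t^2\mu_+/(3\Lambda)} .$$

*Proof of Lemma 1.* Put $\tau=(20\bar\kappa)^{1/a}$ and $b=Lm_0$. Take $L+3$ disjoint batches of $b$ differences, which uses at most $4L^2m_0\le m$ differences. Let $S_1,\dots,S_{L+2}$ be the averages of $YY^T$ over the first $L+2$ batches. Summing over the last batch, define

$$S=\frac1b\sum_YYY^T\,\mathbf 1\Big\{\max_gY^TS_g^{-1}Y\le2\tau p\Big\}. \tag{A.1}$$

If any of these matrices is singular, return $S=I$.

Condition (2.2) gives $m_0\ge(5G)^{1/a}\tau p\ge400\tau p$. Hence

$$b\ge400L\tau p,\qquad400p\le b\le m\le4^L .$$

The cost is $\mathcal O(mp^2+Lp^3)=\mathcal O(mp^2)$. Formula (A.1) is equivariant under invertible linear maps, so we may assume that $\Sigma=I$. Then (2.1) applies to $Y$, and

$$\mathbb E\big[YY^T\mathbf 1\{\|Y\|^2>\tau p\}\big]\preceq K\tau^{1-r}I\preceq I/20 .$$

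For any batch, let $S^-$ and $S^+$ be the averages of $YY^T\mathbf 1\{\|Y\|^2\le\tau p\}$ and $YY^T\mathbf 1\{\|Y\|^2\le8\tau p\}$. Both have means between $0.95I$ and $I$. The Chernoff bounds with $t=0.15$ and $t=1/3$ give

$$\mathbb P\big(\lambda_{\min}(S^-)<\tfrac45\big)\le pe^{-4L},\qquad\mathbb P\big(\lambda_{\max}(S^+)>\tfrac43\big)\le pe^{-7L/4}.$$

We apply the first bound to all batches and the second to the last batch. Since $p\le4^L/400$, the total failure probability is at most $1/200$.

For a fixed $y\ne0$, Markov's inequality and independence give

$$\mathbb P\big(y^TS_gy>4\|y\|^2\text{ for all }g\big)\le4^{-L-2}.$$

So, except with probability $b\,4^{-L-2}\le1/16$, every $Y$ in the last batch has an index $g$ with $Y^TS_gY\le4\|Y\|^2$.

Suppose that none of these failures occurs, which has probability above $7/8$. Every $S_g$ is then at least $\frac45I$, so (A.1) keeps each $Y$ with $\|Y\|^2\le\tau p$. Conversely, if $Y$ is kept, Cauchy–Schwarz with the index $g$ above gives

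$$\|Y\|^4\le(Y^TS_gY)(Y^TS_g^{-1}Y)\le8\tau p\,\|Y\|^2 .$$

For the last batch we conclude that $\frac45I\preceq S^-\preceq S\preceq S^+\preceq\frac43I$. ∎
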